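# Convergence of the Iterates Does Not Imply Superlinear Convergence for Reduced BFGS with Piecewise Line-Search and Update Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert proved in 1993 that a reduced BFGS method for equality constrained problems is q-superlinearly convergent, provided its iterates and the intermediate points of its piecewise line-search converge to a strong minimizer. He left open whether convergence of the iterates alone is enough. We show that it is not. On a polynomial problem in the plane, with usual line-search constants and a large enough penalty parameter, an open set of initial data gives q-linear convergence with factor 1/5, although every unit step is accepted. On smooth problems in $\mathbb R^4$ with the Householder tangent basis, the iterates can converge to a strong global minimizer more slowly than any prescribed sequence. In both examples the update criterion always holds. We then give necessary and sufficient conditions for a run with convergent iterates to satisfy Gilbert's conclusions. One extra term in the descent test enforces them.

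**Key words:** BFGS formula, counterexample, piecewise line-search, reduced quasi-Newton method, speed of convergence, update criterion.

**AMS Subject Classification:** primary: 65K05; secondary: 90C30, 90C53.

## 1 Introduction

We study the speed of a quasi-Newton algorithm for the problem

$$\min\{f(x):\ c(x)=0,\ x\in\Omega\},\tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is open and $c:\Omega\to\mathbb R^m$ is a submersion, with $m<n$. The algorithm is due to Gilbert [7]. It stores a positive definite matrix $B_k$ of order $n-m$, which determines a tangent step $t_k$ at the iterate $y_k$ and an auxiliary point $x_{k+1}=y_k+t_k$.

Two devices govern the BFGS update of $B_k$. An *update criterion*, related to that of Nocedal and Overton [11], permits the update only if the infeasibility is small compared with $t_k$. A *piecewise line-search* (PLS) then visits points $y_k=y_k^0,y_k^1,\dots,y_k^{i_k}=y_{k+1}$ until a Wolfe-type curvature condition holds.

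Let $x_*$ be a strong minimizer, that is, a point satisfying the second order sufficient conditions. The main theorem of [7] gives the q-superlinear convergence of $\{x_k\}$ under the hypothesis

$$\max_{0\le i<i_k}\|y_k^i-x_*\|\to0.\tag{1.2}$$

One would prefer to assume only $y_k\to x_*$. This suffices without constraints, by Powell's analysis [12], and it is how the result is summarized in the introduction of [7]. In his Section 3.1, Gilbert explains that he could not dispense with (1.2): on a constraint manifold resembling a sphere, the search might tour several stationary points before returning near $x_*$.

We show that such tours occur, that they can be stable with respect to the initial data, and that $y_k\to x_*$ implies no speed of convergence at all. The cause is the reduced displacement $\delta_k$ used in the update. It adds up the coordinates of the steps of the search, each in its own tangent basis. The path can therefore almost close up while $\delta_k$ stays of order one. The update then records a curvature close to zero, and the next step is long again.

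We also determine how far (1.2) can be weakened. Given $y_k\to x_*$, it is necessary and sufficient that the steps after the first one in each search tend to zero. This is automatic with variable elimination and on the round sphere with orthogonal restoration. It can be enforced on any problem.

Let us situate these results. Byrd and Nocedal [3] analyze reduced BFGS methods with two linearizations per iteration, and Xie and Byrd [13] prove global and r-linear convergence with update criteria. The PLS is developed by Gilbert [8] and by Armand and Gilbert [1]. We know of no work that decides whether (1.2) is needed. The examples of Byrd [2] and Yuan [14] limit the speed of reduced Hessian methods, but they still converge superlinearly in two steps. The unconstrained example of Liu, Li, and Wen [9] has q-order one, but is superlinear.

Dai [4], Mascarenhas [10], and Diao [6] construct unconstrained BFGS runs whose gradients stay away from zero. We borrow their strategy of choosing the orbit before the function. Our Lemma 3.11 is related to Diao's orbit, in which the gradients alternate and the directional derivatives decay geometrically. Here, however, the gradients must tend to zero as slowly as we wish, and the data must be smooth and nondegenerate at the limit.

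Section 2 recalls the algorithm. The results are stated in Section 3.1 and proved in Sections 3.2 to 3.4.

## 2 The algorithm

### 2.1 Notation

Norms are Euclidean. Let $A(y)$ be the Jacobian of $c$, let $A^-(y)$ be a right inverse of $A(y)$, and let the columns of $Z^-(y)$ be a basis of its null space. The reduced gradient, the multiplier estimate, and the penalty function are

$$g=Z^{-\top}\nabla f,\qquad \lambda=-A^{-\top}\nabla f,\qquad \Theta_\sigma=f+\sigma\|c\|,$$

where $Z^{-\top}$ and $A^{-\top}$ are the transposes of $Z^-$ and $A^-$. At iteration $k$ we set

$$z_k=-B_k^{-1}g(y_k),\qquad p_k=-g(y_k)^\top z_k,\qquad x_{k+1}=y_k+Z^-(y_k)z_k.$$

The search direction at $y_k^i$, and the derivative of $\Theta_{\sigma_k}$ along it, are

$$d_k^i=\tau_k^iZ^-(y_k^i)z_k-A^-(y_k^i)c(y_k^i),$$

$$D_k^i=\tau_k^i\,g(y_k^i)^\top z_k+\lambda(y_k^i)^\top c(y_k^i)-\sigma_k\|c(y_k^i)\|.$$

Here $\tau_k^0=1$, and all the $\tau_k^i$ lie in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$. The step-size taken from $y_k^i$ is $a_k^i\in(0,1]$; it is written $\alpha_k^{i+1}-\alpha_k^i$ in [7]. We put $e_k^1=y_k^1-y_k$. The index $k\ominus2$ is that of the second most recent update before iteration $k$, or 1 if there is no such update.

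The *descent test* is $y_k^{i+1}\in\Omega$ together with

$$\Theta_{\sigma_k}(y_k^{i+1})\le\Theta_{\sigma_k}(y_k^i)+\omega_1a_k^iD_k^i.\tag{2.1}$$

For $i\ge1$, Gilbert also allows a family of weaker tests. All of them imply

$$\Theta_{\sigma_k}(y_k^j)\le\Theta_{\sigma_k}(y_k)+\omega_1\sum_{i<j}a_k^iD_k^i,\qquad 1\le j\le i_k\tag{2.2}$$

(see the proof of [7, Proposition 2.3]). Our results hold for the whole family. In the examples, accepted trials satisfy (2.1) and rejected trials violate (2.2).

### 2.2 Statement of the algorithm

The constants are $\omega_1\in(0,\frac12)$, $\omega_2,\beta\in(0,1)$, $\mu,\bar\sigma,\sigma_0>0$, and $\tilde\sigma>1$. The initial data are $y_1\in\Omega$ and a symmetric positive definite $B_1$. Iteration $k$ is as follows.

1. If $\sigma_{k-1}\ge\|\lambda(y_k)\|+\bar\sigma$, set $\sigma_k=\sigma_{k-1}$. Otherwise set $\sigma_k=\max(\tilde\sigma\sigma_{k-1},\|\lambda(y_k)\|+\bar\sigma)$.
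2. *First stage.* Try step-sizes $a_k^0$ decreasing from 1 toward 0, each at least $\beta$ times the previous one, until the descent test accepts
$$y_k^1=y_k+a_k^0d_k^0-(a_k^0)^2A^-(y_k)\big(c(x_{k+1})-c(y_k)\big).$$
3. *Update criterion.* End the iteration with $i_k=1$ and no update, unless
$$\|c(y_k)\|+\|c(x_{k+1})\|\le\mu\,\|e^1_{k\ominus2}\|\,\|z_k\|.\tag{2.3}$$
4. *Second stage.* For $i=1,2,\dots$, check the curvature condition
$$g(y_k^i)^\top z_k\ge-\omega_2p_k.\tag{2.4}$$
If it holds, set $i_k=i$ and go to Step 5. If not, and $\sigma_k<\|\lambda(y_k^i)\|+\bar\sigma$, end the iteration with $i_k=i$ and no update. Otherwise choose any $a_k^i\in(0,1]$ for which $y_k^{i+1}=y_k^i+a_k^id_k^i$ passes the descent test.
5. *Update.* Set
$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^\top B_k}{\delta_k^\top B_k\delta_k}+\frac{\gamma_k\gamma_k^\top}{\gamma_k^\top\delta_k}.$$

In all cases,

$$y_{k+1}=y_k^{i_k},\qquad\gamma_k=g(y_{k+1})-g(y_k),\qquad\delta_k=\Big(\sum_{i<i_k}a_k^i\tau_k^i\Big)z_k.$$

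Steps 1 and 4 ensure that

$$D_k^i\le-\omega_2\tau_k^ip_k-\bar\sigma\|c(y_k^i)\|\le0,\qquad0\le i<i_k.\tag{2.5}$$

A *run* is an infinite sequence of completed iterations in which no $y_k^i$ equals the solution $x_*$ under consideration. The *standard version* of the algorithm takes $\tau_k^i=1$ and uses, in both stages, the first acceptable step-size among $1,\beta,\beta^2,\dots$. Both examples concern this version, so they do not exploit the freedom left in Step 4.

## 3 Speed of convergence of the algorithm

### 3.1 Hypotheses and results

We work under the local hypotheses of [7].

**Assumptions 3.1.** *On an open convex neighborhood of $x_*$, the functions $f$ and $c$ are twice differentiable, $A^-$ and $Z^-$ are Lipschitz, and $g$ has a Lipschitz derivative. Moreover $c(x_*)=0$, $g(x_*)=0$, and the reduced Hessian $B_*$ of the Lagrangian at $x_*$ is positive definite.*

**Theorem 3.2** (Gilbert [7, Theorem 3.2]). *Under Assumptions 3.1, a run satisfying (1.2) has the following properties:*

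*(i) $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded;*

*(ii) $i_k=1$ and $a_k^0=1$ for large $k$;*

*(iii) $y_{k+2}-x_*=o(\|y_k-x_*\|)$;*

*(iv) $x_k\to x_*$ q-superlinearly.*

Our first two results give runs with $y_k\to x_*$ for which all four properties fail. In both, $A^-$ is the pseudo-inverse of $A$ and $Z^-$ is orthonormal.

**Theorem 3.3.** *There are polynomials $f$ and $c$ on $\mathbb R^2$ and a point $x_*$, satisfying Assumptions 3.1 with $\Omega=\{\nabla c\ne0\}$ and $Z^-$ the unit tangent, for which the following holds. Consider the standard version with $\omega_1\le\frac14$, $\omega_2>\frac15$, $\sigma_0\ge6$, and $\sigma_0>\bar\sigma$. For $(y_1,B_1)$ in a nonempty open set, every unit step-size is accepted, $i_k=4$, every iteration updates the matrix, and*

$$\frac{\|y_{k+1}-x_*\|}{\|y_k-x_*\|}\to\frac15 .$$

*Moreover $B_k\to0$, and $\{x_k\}$ tends to a point other than $x_*$.*

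The values $\omega_1=0.001$ and $\omega_2=0.99$ suggested in [7] are covered. The stability is with respect to the initial data; we do not claim it for perturbations of $f$ and $c$.

**Theorem 3.4.** *Let $\beta\in(0,1)$ and let $\{\varepsilon_k\}$ be a positive sequence tending to zero. There are a $C^\infty$ function $f:\mathbb R^4\to\mathbb R$ with compact level sets, a $C^\infty$ submersion $c:\mathbb R^4\to\mathbb R^2$, and initial data $(y_1,B_1)$ for which the following holds when $Z^-$ is the Householder basis.*

*The point $x_*=0$ is a global solution of (1.1) and satisfies Assumptions 3.1 with $B_*=I$. For all values of the other constants, the standard version generates bounded feasible points $y_k^i$, with constant step-size and constant $i_k\ge3$. Every iteration updates the matrix, and*

$$y_k\to x_*,\qquad\frac{\|y_{k+1}-x_*\|}{\|y_k-x_*\|}\to1,\qquad\frac{\|y_k-x_*\|}{\varepsilon_k}\to\infty.$$

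*Both $\{B_k\}$ and $\{B_k^{-1}\}$ are unbounded, and $\{x_k\}$ tends to a nonstationary point.*

In this example the left-hand side of (2.3) is zero. No stricter bound on the infeasibility would therefore prevent it. The next result identifies what does.

**Theorem 3.5.** *Suppose that Assumptions 3.1 hold, and consider a run with $y_k\to x_*$. Let*

$$J_k=\max_{1\le i<i_k}\|y_k^{i+1}-y_k^i\|\qquad(J_k=0\text{ if }i_k=1).$$

*Each of the conditions*

$$J_k\to0,\qquad x_k\to x_*,\qquad\delta_k\to0$$

*is equivalent to (1.2), and so is each of the properties (i), (ii), (iv) of Theorem 3.2. All of them hold in each of the following cases.*

*(a) For some fixed $\omega_0>0$, the second-stage steps satisfy*

$$\Theta_{\sigma_k}(y_k^{i+1})\le\Theta_{\sigma_k}(y_k^i)+\omega_1a_k^iD_k^i-\omega_0\|y_k^{i+1}-y_k^i\|^2,\qquad i\ge1.\tag{3.1}$$

*(b) $A=(A_1\ A_2)$ with $A_1$ invertible on $\Omega$, and $A^-=\binom{A_1^{-1}}{0}$, $Z^-=\binom{-A_1^{-1}A_2}{I}$.*

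*(c) $c(y)=\frac12(\|y\|^2-1)$ and $A^-(y)=y/\|y\|^2$.*

Quadratic forcing terms like that in (3.1) are familiar from derivative-free line-searches; see De Leone, Gaudioso, and Grippo [5]. Here the term is needed only in the second stage, so it leaves the acceptance of the first unit step unchanged.

Finally, among runs with bounded points and step-sizes bounded away from zero, linear convergence is the worst case when $n-m=1$. The value $n-m=2$ in Theorem 3.4 is thus minimal for such runs.

**Proposition 3.6.** *Suppose that Assumptions 3.1 hold, that $n-m=1$, that $c$ is $C^2$ on $\Omega$, and that $A^-$ and $Z^-$ are continuous on $\Omega$. Consider a run with $y_k\to x_*$ and $\inf_ka_k^0>0$, whose points $y_k^i$ stay in a compact subset of $\Omega$. Then $\{y_k\}$ converges r-linearly.*

Auxiliary symbols are local to each of the next three subsections. The letter $C$ denotes a positive constant that may change from line to line.

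### 3.2 The q-linear example

The search will travel around a rhombus. Identify $\mathbb R^2$ with $\mathbb C$ and put

$$\kappa=1/\sqrt5,\qquad w=\kappa(1+2\mathrm i),\qquad r=5(1+\kappa),\qquad\eta_*=1-2\kappa/3.$$

The vertices are $P_0=x_*=0$, $P_1=1$, $P_2=1+w$, and $P_3=w$. The unit sides leaving them are $T_0=1$, $T_1=w$, $T_2=-1$, and $T_3=-w$. Near $P_j$ we use the coordinates $(u,v)$ given by $y=P_j+(u+\mathrm iv)T_j$.

By Hermite interpolation, there are polynomials $f$ and $c$ with the following Taylor polynomials of degree three.

| at | $c$ | $f$ |
|---|---|---|
| $P_0$ | $v$ | $\frac12u^2+\frac13Lu^3$ |
| $P_1$ | $rv$ | $\frac12(u+b_1v)^2$ |
| $P_2$ | $r_2(v+Kv^2)$ | $\frac12(u+b_2v)^2$ |
| $P_3$ | $r_3v$ | $\frac12(u+b_3v)^2$ |

The constants $K,L,b_1,b_2,b_3$ and $r_2,r_3>0$ are chosen below. Take $Z^-=-\mathrm i\nabla c/|\nabla c|$. Assumptions 3.1 hold at $P_0$ with $B_*=1$. At distance $O(s)$ from $P_j$,

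$$Z^-=T_j+O(s^3),\qquad g=\partial f/\partial u+O(s^3),\qquad\lambda=O(s),\qquad f=O(s^2).\tag{3.2}$$

We describe the state by $(y,z)$, where $z=-g(y)/B$. Let $U$ be the open set of pairs

$$y=-(s+\mathrm i\nu)w,\qquad z=1+\zeta,\qquad\zeta=(1-\eta)s/r,$$

with $0<s<s_0$, $|\nu|<s^{5/2}$, and $|\eta-\eta_*|<\epsilon$.

The first lemma disregards the tests. It considers four unit steps $y=y^0,y^1,\dots,y^4=y_+$, the first being that of Step 2, followed by an update.

**Lemma 3.7.** *There are $K$ and $L$, independent of $r_2,r_3,b_1,b_2,b_3$, with the following property. If $\epsilon\le\eta_*/5$ and $s_0$ is small enough, this operation maps $U$ into itself, and $s_+=s/5+O(s^2)$.*

**Proof.** Let $(u_j,v_j)$ be the coordinates of $y^j$ at $P_j$. In this paragraph we omit errors $O(s^{5/2})$, which are uniform on $U$. We have $(u_0,v_0)=(-\kappa s,-2\kappa s)$. The point $x_+=y+z$ has coordinates $(-s+\kappa\zeta,-2\kappa\zeta)$ at $P_1$, so $c(x_+)=-2\kappa r\zeta$. Since $y^1=x_+-\mathrm i\,c(x_+)$,

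$$u_1=-s+(r-1)\zeta,\qquad v_1=2\zeta.$$

The next step cancels $v_1$ and adds $z$ to $u_1$. Hence $y^2=P_2+(u_1+\zeta)w=P_2-\eta sw$, that is,

$$u_2=\kappa\eta s,\qquad v_2=2\kappa\eta s.$$

At $P_2$, the restoration replaces $v_2$ by $Kv_2^2$. Thus $y^3=P_3+(u_2+\zeta+\mathrm iKv_2^2)T_2$, and

$$u_3=\kappa(u_2+\zeta)+2\kappa Kv_2^2,\qquad v_3=-2\kappa(u_2+\zeta)+\kappa Kv_2^2.$$

With the exact value of $u_3$, the table and (3.2) give $y_+=-(u_3+\zeta)w+O(s^3)$. Because $\eta s+r\zeta=s$, it follows that

$$\nu_+=O(s^3),\qquad s_+=\frac s5\big(1+8\kappa K\eta^2s+O(s^{3/2})\big).$$

In particular $0<s_+<s$ and $|\nu_+|<s_+^{5/2}$ when $s_0$ is small.

Next, $g(y)=-\kappa s\big(1-\kappa Ls+O(s^{3/2})\big)$, and likewise at $y_+$. Therefore

$$q:=\frac{g(y_+)}{g(y)}=\frac15\Big(1+8\kappa K\eta^2s+\frac45\kappa Ls\Big)+O(s^{3/2}).$$

Since $\delta=4z$, the update gives $B_+=(g(y_+)-g(y))/(4z)$ and $z_+=4zq/(1-q)$. Hence

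$$\zeta_+=\zeta+\kappa(10K\eta^2+L)s+O(s^{3/2}),$$

$$\eta_+=1-\frac{r\zeta_+}{s_+}=5\eta-4-5r\kappa(10K\eta^2+L)+O(s^{1/2}).$$

Take $K=1/(20r\kappa\eta_*)$, so that the last quadratic has zero derivative at $\eta_*$. Choose $L$ so that its value there is $\eta_*$. Then

$$\eta_+-\eta_*=-\frac5{2\eta_*}(\eta-\eta_*)^2+O(s^{1/2}).$$

The first term on the right is at most $\epsilon/2$ in absolute value. So $|\eta_+-\eta_*|<\epsilon$ for small $s_0$. □

The remaining constants are used to make the search take these four steps.

**Lemma 3.8.** *There are $r_2,r_3,b_1,b_2,b_3$ with the following property. For constants as in Theorem 3.3, penalty parameter $\sigma_0$, and small enough $\epsilon$ and $s_0$, the four steps from any point of $U$ satisfy (2.1). Condition (2.4) fails at $y^1,y^2,y^3$ and holds at $y^4$.*

**Proof.** All limits are taken in $U$ as $(s,\eta)\to(0,\eta_*)$. By the formulas above, $(u_j,v_j)/s$ has a limit $(\bar u_j,\bar v_j)$ that does not depend on the constants to be chosen. These formulas give $r\bar v_1=4\kappa/3$, $\bar v_2>0$, and $\bar v_3<0$. We may therefore impose

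$$r_j|\bar v_j|=2\kappa(2/3)^j\quad(j=2,3),\qquad\bar u_j+b_j\bar v_j=-\kappa\quad(j=1,2,3).$$

Then $g(y^j)/g(y)$ tends to 1 for $j\le3$ and to $1/5$ for $j=4$. Since $\frac15<\omega_2<1$, the claims on (2.4) follow.

Put $(m_0,\dots,m_4)=(1,\frac23,\frac49,\frac8{27},\frac15)$. By (3.2),

$$\frac{\Theta_{\sigma_0}(y^j)}{2\kappa s}\to\sigma_0m_j\quad(j\le4),\qquad\frac{D^j}{2\kappa s}\to-\frac12-\sigma_0m_j\quad(j\le3).$$

As $\omega_1\le\frac14$, inequality (2.1) holds strictly in the limit if $\sigma_0(\frac34m_j-m_{j+1})>\frac18$. The four values of the bracket are $\frac1{12},\frac1{18},\frac1{27},\frac1{45}$, so $\sigma_0\ge6$ suffices. □

**Proof of Theorem 3.3.** Fix $\epsilon$ and then $s_0$ so that both lemmas apply. Decrease $s_0$ so that, on $U$, we have $g(y)<0$, $s_+\le s/2$, and

$$z\ge\tfrac12,\qquad|y^1-y|\ge\tfrac12,\qquad|c(y)|+|c(x_+)|\le\tfrac\mu4,\qquad|\lambda(y^j)|\le\sigma_0-\bar\sigma.$$

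The pairs $(y_1,B_1)$ with $B_1>0$ and $(y_1,z_1)\in U$ form a nonempty open set. Start from one of them. By induction, $\sigma_k=\sigma_0$, criterion (2.3) holds, the search takes four unit steps, the matrix is updated, and the state remains in $U$.

Lemma 3.7 gives the factor $1/5$. Since $z_k\to1$, we also get $B_k=-g(y_k)/z_k\to0$ and $x_k\to P_1$. □

### 3.3 The arbitrarily slow example

We call a sequence *geometrically small* if it is $O(\vartheta^k)$ for some $\vartheta\in(0,1)$. This property survives division by any power of a positive sequence whose consecutive ratios tend to 1. A smooth function is *flat* if it vanishes at 0 with all its derivatives.

The *Householder basis* consists of the last $n-m$ columns of the orthogonal factor in the QR factorization of $A^\top$. We use the convention that a subcolumn $x$ is reflected onto $-\|x\|e_1$. The first lemma shows that this basis can be made to rotate in any prescribed way.

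**Lemma 3.9.** *Write $y=(u,v)\in\mathbb R^2\times\mathbb R^2$. Let $R(u)$ be the rotation by a $C^\infty$ angle $\theta(u)$, and let $c(u,v)=-R(u)v$. Then $c$ is a submersion, its Householder basis is $C^\infty$ on $\mathbb R^4$, and $Z^-(u,0)=\binom{R(u)}0$.*

**Proof.** The $v$-parts of the two columns of $A^\top$ are orthonormal, so $c$ is a submersion. The first reflection changes the $v$-part of the second column by a multiple of that of the first. Both subcolumns to be reflected therefore have a nonzero $v$-part. Their reflection vectors $x+\|x\|e_1$ are thus smooth and nonzero.

When $v=0$, we have $A^\top=\binom0{-R^\top}$, and the reflection vectors are the columns of $W=\binom I{-R^\top}$. They are orthogonal and have squared norm 2. The orthogonal factor is

$$I-WW^\top=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}.\qquad□$$

Next we build a slow alternating sequence that is an orbit of a smooth map.

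**Lemma 3.10.** *There are a $C^\infty$ function $\phi$, with $\phi(s)+s$ flat, and a sequence $s_k=(-1)^k\rho_k$, with $s_{k+1}=\phi(s_k)$, such that:*

*(i) $\rho_k$ decreases strictly to 0 and $\rho_k\ge\sqrt{\varepsilon_k}$;*

*(ii) with $h_k=\rho_k-\rho_{k+1}$, both $\rho_{k+1}/\rho_k$ and $h_{k+1}/h_k$ tend to 1;*

*(iii) for every geometrically small $\{\xi_k\}$, there is a flat $C^\infty$ function $\xi$ with $\xi(s_k)=\xi_k$.*

**Proof.** The sequence $\bar\varepsilon_k=1/k+\sup_{j\ge k}\sqrt{\varepsilon_j}$ decreases strictly to 0. Let $E(s)=e^{-1/s}$ for $s>0$, and $E(s)=0$ otherwise. Define

$$h(s)=\sum_{j\ge1}2^{-j-1}\min\Big(1,\min_{l\le j}(\bar\varepsilon_l-\bar\varepsilon_{l+1})\Big)E(s-\bar\varepsilon_{j+1}).$$

Every derivative of $E$ is bounded, and $E$ and $E'$ take values in $[0,1]$. Hence $h$ is smooth, vanishes for $s\le0$, is positive for $s>0$, and satisfies

$$0\le h'\le\tfrac12,\qquad h(\bar\varepsilon_k)\le\bar\varepsilon_k-\bar\varepsilon_{k+1}.$$

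Set $\rho_1=\bar\varepsilon_1$, $\rho_{k+1}=\rho_k-h(\rho_k)$, and $\phi(s)=-s+h(s)-h(-s)$. Since $s-h(s)$ is increasing, induction gives $\rho_k\ge\bar\varepsilon_k$. The limit of $\rho_k$ is a nonnegative zero of $h$, which proves (i). Part (ii) follows from $h'(0)=0$ and the mean value theorem.

For (iii), take a smooth $b$ supported in $(-1,1)$ with $b(0)=1$, and set

$$\xi(s)=\sum_k\xi_k\,b\big((s-s_k)/h_k\big).$$

By (ii), the series converges uniformly with all its derivatives. Each term vanishes near 0, so $\xi$ is flat. Since $\{h_k\}$ is nonincreasing, $|s_j-s_k|\ge h_k$ for $j\ne k$. Hence $\xi(s_k)=\xi_k$. □

The central step is an exact BFGS orbit whose gradients are $(0,s_k)$ up to geometrically small terms, while its directions tend to $(1,0)$.

**Lemma 3.11.** *Let $1<N<2$. For large $k$, there are symmetric positive definite matrices $B_k$ and vectors $g_k=(\xi_k,s_k)$, $z_k=(1,\upsilon_k)$ such that:*

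*(i) $B_kz_k=-g_k$, and $B_{k+1}$ is the BFGS update of $B_k$ with $\gamma_k=g_{k+1}-g_k$ and $\delta_k=Nz_k$;*

*(ii) $\xi_k$, $\upsilon_k$, and $p_k=-g_k^\top z_k>0$ are geometrically small;*

*(iii) $g_{k+1}^\top z_k>0$.*

**Proof.** Put $r_k=\rho_{k+1}/\rho_k$, $q_*=1-N$, and

$$\chi(q,r)=\frac{(1-q)(1-q-Nq)}{(1+r)(r+q)}.$$

At $(q_*,1)$ the four factors equal $N$, $N^2$, $2$, and $2-N$. So $\chi>0$ there, and $\partial_q\log\chi=-\Lambda$ with

$$\Lambda=\frac1N+\frac{N+1}{N^2}+\frac1{2-N}>\frac1N.$$

By the implicit function theorem, the equation

$$\chi(q_{k+1},r_{k+1})=\frac{Nr_k^2}{1-q_k}\,\chi(q_k,r_k)\tag{3.3}$$

defines $q_{k+1}$ as a smooth function of $(q_k,r_k,r_{k+1})$ near $(q_*,1,1)$. At that point its value is $q_*$, and its derivative in $q_k$ is $1-1/(N\Lambda)\in(0,1)$. Locally, for some $\vartheta<1$,

$$|q_{k+1}-q_*|\le\vartheta|q_k-q_*|+C\big(|1-r_k|+|1-r_{k+1}|\big).$$

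Starting from $q_{k_0}=q_*$ with $k_0$ large, we obtain a sequence $q_k\to q_*$ that stays as close to $q_*$ as we wish. In particular $q_k<0$.

Set $p_{k_0}=1$ and

$$w_k=\frac{(1-q_k-Nq_k)p_k}{(1+r_k)s_k},\qquad p_{k+1}=q_kp_k+r_ks_kw_k.$$

The ratio $p_{k+1}/p_k$ stays close to $\frac12(1+(N-1)^2)\in(0,1)$. So $p_k$ is positive, and $p_k$ and $w_k$ are geometrically small. Define

$$\upsilon_k=-\sum_{j\ge k}w_j,\qquad\xi_k=-p_k-s_k\upsilon_k.$$

Then $g_k^\top z_k=-p_k$ and $z_{k+1}=z_k+(0,w_k)$. Consequently

$$g_{k+1}^\top z_k=-p_{k+1}+r_ks_kw_k=-q_kp_k.$$

This proves (ii) and (iii).

Let $n_k=(-\upsilon_k,1)$, which is orthogonal to $z_k$. Put $b_k=s_k^2/\chi(q_k,r_k)$ and

$$B_k=\frac{b_k}{p_k}n_kn_k^\top+\frac1{p_k}g_kg_k^\top.$$

This matrix is positive definite, maps $z_k$ to $-g_k$, and has determinant $b_k$. It is the only symmetric matrix with the last two properties. Indeed, the first fixes it up to a multiple of $n_kn_k^\top$, and the determinant fixes that multiple.

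Since $\gamma_k^\top z_k=(1-q_k)p_k$, its BFGS update is

$$\hat B=\frac{b_k}{p_k}n_kn_k^\top+\frac{\gamma_k\gamma_k^\top}{N(1-q_k)p_k}.$$

By (3.3), $\det\hat B=b_k(1-q_k)/N=b_{k+1}$. Moreover $n_k^\top z_{k+1}=w_k$ and

$$\gamma_k^\top z_{k+1}=(1-q_k)p_k-(1+r_k)s_kw_k=Nq_kp_k.$$

Therefore

$$\hat Bz_{k+1}=\frac{(r_k+q_k)s_k}{1-q_k}\,n_k+\frac{q_k}{1-q_k}\,\gamma_k.$$

This vector has inner product $q_kp_k$ with $z_k$, and its second component is $r_ks_k$. The same is true of $-g_{k+1}$, so the two are equal. By uniqueness, $\hat B=B_{k+1}$. □

We now construct the search paths. Choose a power $a=\beta^{l_0}$ and an odd integer $M\ge3$ with

$$1<N:=Ma<2.$$

One may take $a\le\frac13$ and the least odd $M>1/a$. For $\beta=\frac12$, one may also take $a=\frac12$ and $M=3$.

Identify the $u$-plane with $\mathbb C$. By Lemma 3.10(iii), there are smooth functions

$$G(s)=\xi(s)+\mathrm is,\qquad V(s)=1+\mathrm i\upsilon(s),$$

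with $\xi$ and $\upsilon$ flat, such that $G(s_k)=g_k$ and $V(s_k)=z_k$ for large $k$. Let $\psi=2\pi/M$ and $T=e^{\mathrm i\psi}$. The points $P_j=a\sum_{0\le l<j}T^l$ are the vertices of a regular polygon, with $P_0=P_M=0$.

**Lemma 3.12.** *For $s$ near 0, there are smooth curves $Y_0,\dots,Y_M$ with $Y_j(0)=P_j$, $Y_0=G$, and $Y_M=G\circ\phi$, whose differences $E_j=Y_{j+1}-Y_j$ satisfy $E_0=aV$ and $|E_j|=a|V|$. For $1\le j<M$, the map*

$$\Psi_j(s,t)=Y_j(s)+tE_j(s)$$

*is a diffeomorphism from a neighborhood of $(0,0)$ onto a neighborhood of $P_j$.*

**Proof.** Put $Y_{j+1}=Y_j+aT^jV$ for $0\le j\le M-3$. The last two sides of the polygon are linearly independent. Hence the equations $|E_{M-2}|=|E_{M-1}|=a|V|$ determine $Y_{M-1}$ smoothly near $P_{M-1}$.

It remains to check that $Y_j'(0)$ is not a real multiple of $T^j$. For $j\le M-2$, we have $Y_j'(0)=\mathrm i$, and $T^j\ne\pm\mathrm i$ because $M$ is odd.

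For $j=M-1$, differentiate the two equations at 0, using $Y_M'(0)=-\mathrm i$ and $V'(0)=0$. In terms of the real inner product,

$$\langle Y_{M-1}'(0),T^{-2}\rangle=-\sin2\psi,\qquad\langle Y_{M-1}'(0),T^{-1}\rangle=\sin\psi.$$

If $Y_{M-1}'(0)=tT^{-1}$ with $t$ real, then $t=\sin\psi$ and $t\cos\psi=-\sin2\psi$. This forces $\sin2\psi=0$, which is impossible for odd $M\ge3$. □

**Proof of Theorem 3.4.** 1) *The problem.* Put

$$H(s)=\tfrac12|G(s)|^2,\qquad\Delta(s)=H(s)-H(\phi(s)).$$

Both $H(s)-s^2/2$ and $\Delta$ are flat. For $1\le j<M$, define smooth real functions $F_j$ and $\theta_j$ near $P_j$ by

$$F_j(\Psi_j(s,t))=H(s)-\frac{j+t}M\Delta(s)+t^2,\qquad e^{\mathrm i\theta_j(\Psi_j(s,t))}=\frac{E_j(s)}{aV(s)}.\tag{3.4}$$

Each $F_j$ has a nondegenerate minimum of value 0 at $P_j$.

Take smooth cutoffs $\varphi_j$ with values in $[0,1]$, equal to 1 near $P_j$. Choose their supports disjoint, avoiding the points 0 and 1, and so small that $F_j>0$ on the support of $\varphi_j$ except at $P_j$. Set

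$$F=\sum_j\varphi_jF_j+\Big(1-\sum_j\varphi_j\Big)\frac{|u|^2}2,\qquad\theta=\sum_j\varphi_j\theta_j.$$

Then $F\ge0$, and its zeros are exactly the vertices. Let $f(u,v)=F(u)+\frac12\|v\|^2$, and take $c$ from Lemma 3.9. The level sets of $f$ are compact and $x_*=0$ is a global solution. Near it, $f(y)=\frac12\|y\|^2$ and $c=-v$. So Assumptions 3.1 hold with $B_*=I$.

2) *One iteration.* Let $k$ be large, and suppose that the state is $y_k=(g_k,0)$ with the matrix $B_k$ of Lemma 3.11. Then $g(y_k)=g_k$, so the algorithm computes the vector $z_k$ of that lemma.

All trial points lie in the plane $v=0$, on which $c=0$, $\lambda=0$, and $\Theta_\sigma=F$. Hence the first-stage path is straight, (2.3) holds, and the penalty test never interrupts the search.

By Lemmas 3.10(ii) and 3.11(ii),

$$\Delta_k:=\Delta(s_k)\ge\tfrac12h_k^2-\tfrac12\xi_{k+1}^2\ge Np_k\qquad\text{for large }k.\tag{3.5}$$

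By Lemma 3.9 and (3.4), the search direction at $Y_j(s_k)$ is $E_j(s_k)/a$. Its slope is $-p_k$ for $j=0$ and $-\Delta_k/N$ for $1\le j<M$.

Consider a trial step-size $\beta^l>a$. As $k\to\infty$, the trial point tends to $P_j+\beta^lT^j$. This point lies outside the polygon, so $F$ is positive there. Since $F(g_k)\to0$, these finitely many trials violate (2.2) for large $k$.

The step-size $a$ leads to $Y_{j+1}(s_k)$ and decreases $F$ by exactly $\Delta_k/M=a\Delta_k/N$. By (3.5), it satisfies (2.1) for every $\omega_1$.

For $1\le j<M$, the slope is at most $-p_k$, so (2.4) fails for every $\omega_2$. At $Y_M(s_k)=g_{k+1}$, condition (2.4) holds by Lemma 3.11(iii). Thus $i_k=M$ and $\delta_k=Nz_k$, and the next state is $((g_{k+1},0),B_{k+1})$.

3) *Conclusion.* Start at a sufficiently large index and renumber from 1. We have $|g_k|/\rho_k\to1$ and $\rho_{k+1}/\rho_k\to1$. A fixed shift of indices therefore preserves $\|y_k\|/\rho_k\to1$, and Lemma 3.10 gives the three limits of the theorem.

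The matrices $B_k^{-1}$ are unbounded because $\|z_k\|\ge1$ and $g_k\to0$. Also $\|B_k\|\ge\|g_k\|^2/p_k\to\infty$. Finally $x_k\to(1,0,0,0)$, where the reduced gradient is $(1,0)$. □

### 3.4 Recovering the q-superlinear convergence

Throughout this subsection, Assumptions 3.1 hold and $y_k\to x_*$. We use the estimate of Byrd and Nocedal [3, Lemma 4.2], in the form of [7, Lemma 3.9]. If $\sigma>\|\lambda(x_*)\|$, there are $C_1,C_2>0$ such that, near $x_*$,

$$C_1\|y-x_*\|^2\le\Theta_\sigma(y)-\Theta_\sigma(x_*)\le C_2\big(\|g(y)\|^2+\|c(y)\|\big).\tag{3.6}$$

The first two claims of the next lemma are those of [7, Lemmas 3.3 and 3.4], whose proofs do not need (1.2). The third says that the search points avoid an annulus around $x_*$.

**Lemma 3.13.** *For large $k$, $\sigma_k$ has a constant value $\sigma>\|\lambda(x_*)\|$. Moreover*

$$\sum_{i<i_k}a_k^i\|c(y_k^i)\|\to0.\tag{3.7}$$

*There are $R>0$ and $\epsilon_k\to0$ such that, for large $k$ and $0\le i\le i_k$,*

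$$\|y_k^i-x_*\|\le2R\quad\Longrightarrow\quad\|y_k^i-x_*\|\le\epsilon_k<R.\tag{3.8}$$

**Proof.** A change of the penalty parameter multiplies it by at least $\tilde\sigma$. It occurs only when the parameter is below $\sup_k\|\lambda(y_k)\|+\bar\sigma$. So there are finitely many changes, and Step 1 gives $\sigma\ge\|\lambda(x_*)\|+\bar\sigma$.

Since $\Theta_\sigma(y_k)-\Theta_\sigma(y_{k+1})\to0$, the limit (3.7) follows from (2.2) and (2.5). These inequalities also give $\Theta_\sigma(y_k^i)\le\Theta_\sigma(y_k)$. Choose $R$ so that (3.6) holds on the closed ball of radius $2R$, and take $\epsilon_k^2=(\Theta_\sigma(y_k)-\Theta_\sigma(x_*))/C_1$. □

**Proof of Theorem 3.5.** By Theorem 3.2, condition (1.2) implies (i), (ii), and (iv). Each of (i) and (iv) implies $x_k\to x_*$. Property (ii) implies $J_k\to0$, and (i) and (ii) together imply $\delta_k\to0$. For the equivalences, it remains to derive (1.2) from each of the three limits.

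1) *Suppose that $J_k\to0$.* For large $k$, we have $J_k<R$, and $y_k^{i_k}=y_{k+1}$ is within $R$ of $x_*$. Apply (3.8) successively to $i=i_k-1,\dots,1$. This gives (1.2).

2) *Suppose that $x_k\to x_*$.* Then $z_k\to0$ and $c(x_{k+1})\to0$, so $y_k^1\to x_*$. A second-stage step from a point within $\epsilon_k$ of $x_*$ has length at most $C(\|z_k\|+\epsilon_k)$. This is less than $R$ for large $k$. Forward induction on $i$ with (3.8) gives (1.2).

3) *Suppose that $\delta_k\to0$.* If (2.3) fails, then $e_k^1=y_{k+1}-y_k$. If it holds, the inequality $a_k^0\|z_k\|\le\|\delta_k\|$ gives

$$\|e_k^1\|\le Ca_k^0\big(\|z_k\|+\|c(y_k)\|+\|c(x_{k+1})\|\big)\le C\|\delta_k\|\big(1+\|e^1_{k\ominus2}\|\big).$$

In both cases $\|e_k^1\|\le o(1)\,(1+\max_{j<k}\|e_j^1\|)$. Hence $\{e_k^1\}$ is bounded, and then it tends to zero. We conclude as in 2), with the bound $C(\|\delta_k\|+\epsilon_k)$ on the steps.

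4) *The three cases.* In case (a),

$$\omega_0J_k^2\le\Theta_\sigma(y_k)-\Theta_\sigma(y_{k+1})\to0.$$

In case (b), $\delta_k$ consists of the last $n-m$ components of $y_{k+1}-y_k$, so $\delta_k\to0$.

In case (c), we have $c(x_{k+1})-c(y_k)=\frac12\|x_{k+1}-y_k\|^2$. Let $n_k$ be the component of $e_k^1$ along $y_k$. Expanding the quadratic $c$ gives

$$c(y_k^1)=(1-a_k^0)c(y_k)+\tfrac12\|n_k\|^2,$$

$$c(y_k^{i+1})=(1-a_k^i)c(y_k^i)+\tfrac12\|y_k^{i+1}-y_k^i\|^2\qquad(i\ge1).$$

Adding these identities and using (3.7), we get

$$\tfrac12J_k^2\le c(y_{k+1})-c(y_k)+\sum_{i<i_k}a_k^i|c(y_k^i)|\to0.\qquad□$$

The additional term in (3.1) does not prevent the search from terminating.

**Proposition 3.14.** *Suppose that $f$ and $c$ are $C^1$ on $\Omega$, that $A^-$ and $Z^-$ are continuous on $\Omega$, and that $\{y\in\Omega:\Theta_{\sigma_k}(y)\le\Theta_{\sigma_k}(y_k)\}$ is compact. Let the second stage use the first of $1,\beta,\beta^2,\dots$ that gives a point of $\Omega$ satisfying (3.1). Then it stops after finitely many trials.*

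**Proof.** If $z_k=0$, then (2.4) holds at once. Otherwise (2.5) gives $D_k^i\le-\omega_2\tau_{\min}p_k<0$ for as long as the search continues. The points stay in the compact level set, so the directions are bounded. Since $A(y_k^i)d_k^i=-c(y_k^i)$,

$$\Theta_{\sigma_k}(y_k^i+ad_k^i)=\Theta_{\sigma_k}(y_k^i)+aD_k^i+o(a),$$

uniformly in $i$. Hence (3.1) holds for all $a$ below a threshold independent of $i$. Each accepted step then decreases $\Theta_{\sigma_k}$ by at least a fixed positive amount, which can happen only finitely often. □

We end with the case of one degree of freedom.

**Proof of Proposition 3.6.** We first show that $\{B_k\}$ is bounded above. At an update, $B_{k+1}=\gamma_k/\delta_k$, and $|\gamma_k|\le C\|y_{k+1}-y_k\|$ for large $k$. It is enough to prove $\|y_{k+1}-y_k\|\le C|\delta_k|$ at the updates with $|\delta_k|\le1$.

The $a_k^0$ are bounded away from zero and the $e_k^1$ are bounded. So (2.3) shows that $z_k$, $c(y_k)$, and $c(x_{k+1})$ are $O(|\delta_k|)$. The same then holds for $e_k^1$ and $c(y_k^1)$.

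Put $S_k=\sum_{1\le i<i_k}a_k^i\|c(y_k^i)\|$. The total length of the second stage is at most $C(|\delta_k|+S_k)$. By compactness and the smoothness of $c$,

$$\|c(y_k^{i+1})\|\le(1-a_k^i)\|c(y_k^i)\|+C\|y_k^{i+1}-y_k^i\|^2\qquad(i\ge1).$$

Summing gives $S_k\le C|\delta_k|+C(|\delta_k|+S_k)^2$. Since $S_k\to0$ by (3.7), we obtain $S_k\le C|\delta_k|$. The required bound on $y_{k+1}-y_k$ follows.

Now $p_k=g(y_k)^2/B_k\ge g(y_k)^2/C$. Keep only the term $i=0$ in (2.2), and use (2.5) and the upper bound in (3.6). For some $\vartheta>0$ and large $k$,

$$\Theta_\sigma(y_k)-\Theta_\sigma(y_{k+1})\ge\vartheta\big(\Theta_\sigma(y_k)-\Theta_\sigma(x_*)\big).$$

So $\Theta_\sigma(y_k)-\Theta_\sigma(x_*)$ decreases geometrically, and the lower bound in (3.6) gives r-linear convergence. □
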